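# Causal Transformers Track Monadic Second-Order Logic on Changing Graphs of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers can express monadic second-order logic (MSO) on graphs of bounded treewidth. Known constructions read one fixed graph, and they let tokens see the whole input or append many blank tokens. We prove that neither resource is needed. Fix $k$ and an MSO sentence $\varphi$. We construct a causally masked transformer with $O(\log n)$ layers and polylogarithmic width that reads any stream of $n$ edge insertions and deletions. At every position it reports whether the current graph has treewidth at most $k$ and satisfies $\varphi$. It uses no supplied tree decomposition, padding or chain of thought, and earlier graphs in the stream may have any treewidth. The model has average-hard attention, ReLU networks, $O(\log n)$-bit precision and weights that depend on $n$. Its depth is optimal at this width under the one-versus-two-cycles conjecture. The construction also gives a deterministic data structure for the same problem with worst-case update time polylogarithmic in $n$.

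## 1 Introduction

Courcelle's theorem says that every MSO property can be decided in linear time on graphs of bounded treewidth. Anonymous (2027) proposed measuring transformers by their ability to realize such meta-theorems. Their transformer needs $O(\log n)$ layers when a balanced tree decomposition is supplied, and $O(n\log n)$ layers otherwise. It uses non-causal attention and linearly many scratch tokens.

Part of the motivation for such results is graph reasoning in language models. These models are *causal*: the activations at a position are fixed before any later token is read. This restriction has a provable cost. For some tasks, small causal transformers need exponentially more layers than unmasked ones (Chen et al., 2024).

On words, causality is harmless. A prefix is summarized by one automaton state, and $O(\log n)$ layers compute the states of all prefixes (Liu et al., 2023). A graph prefix has no short summary, because later tokens may refer to any of its vertices. A new edge can also invalidate the tree decomposition that earlier positions have built. The position holding that edge must then repair the decomposition using only its own small memory.

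We show that logarithmic depth nevertheless suffices.

**Main contributions.** Fix $k$ and $\varphi$, and use the transformer model of Section 3.

- A causal transformer of depth $O(\log n)$ and polylogarithmic width decides "treewidth at most $k$ and $\varphi$" after every one of $n$ updates (Theorem 4.2). No promise is made about the stream.
- The same bounds hold for MSO optimization on graphs of treewidth at most $k$, and for detecting a fixed planar minor in arbitrary graphs (Section 5).
- The decision problem has a deterministic dynamic algorithm with polylogarithmic *worst-case* update time, given a bound $n$ on the stream length (Corollary 5.3).

| Construction | Layers | Width | Extra tokens | Causal | Input |
|---|---|---|---|---|---|
| Anonymous (2027) | $O(n\log n)$ | $O(\log n)$ | $O(n)$ | no | one graph |
| Elberfeld et al. (2010) with Merrill & Sabharwal (2025) | $O(\log n)$ | $O(1)$ | $\mathrm{poly}(n)$ | optional | one graph |
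| Theorem 4.2 | $O(\log n)$ | $\mathrm{polylog}(n)$ | a start token | yes | every prefix of an update stream |

**Structure of the paper.** Sections 2 and 3 cover earlier work and definitions. Section 4 states the main results, Section 5 derives consequences, and Section 6 discusses limitations. Appendix A proves the main theorem in full.

## 2 Related work

**Transformers on graph reasoning tasks.** Sanford et al. (2024) relate transformers to massively parallel computation (MPC). They obtain logarithmic depth for connectivity at polynomial width, with a conditional lower bound. Merrill & Sabharwal (2025) show that polynomial padding and logarithmic depth capture uniform $\mathsf{TC}^1$. This covers MSO on bounded treewidth, which lies in logarithmic space (Elberfeld et al., 2010). In that simulation, the padding is a workspace that sees the entire input.

**Parallel contraction.** Bodlaender & Hagerup (1998) decide MSO properties of a static bounded-treewidth graph by reducing many small pieces at once. Our single round of contraction follows this idea, with symmetry breaking by pairwise independence as in Luby (1986). Acar et al. (2004) repair a recorded contraction of a tree after an update.

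**Dynamic treewidth.** Korhonen et al. (2023) maintain tree decompositions and MSO properties in amortized time $n^{o(1)}$ for fixed $k$. Korhonen (2025) improves this to amortized time $O(\log n)$. From the latter we take the use of well-linked sets to control width, and the device of one extra hyperedge per vertex. The underlying separation arguments go back to Robertson & Seymour (1995). These data structures process updates one after another, and one update may be expensive. A shallow, narrow transformer can afford neither.

Our schedule of nested batches follows Bentley & Saxe (1980) and Overmars & van Leeuwen (1981). We add two ingredients. All batch sizes contract simultaneously, with staggered deadlines. Progress on an old graph is measured against the treewidth of a later graph.

## 3 Preliminaries

**Graph streams.** Vertices have names in $[n]=\{1,\dots,n\}$, and a finite set of vertex colors is fixed. A *fact* is a vertex $u$, an edge $\{u,v\}$ with $u\ne v$, or a statement that $u$ has a given color.

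An *update* inserts a vertex, or inserts or deletes an edge or color fact. Every update also inserts the vertex facts of the vertices it mentions. Vertex facts are never deleted, and redundant updates are allowed. An update *touches* its own fact and these vertex facts, so at most three facts in total.

We write $E_t$ for the set of facts after $t$ updates and $G_t$ for the resulting colored graph. A list of node and edge tokens, in any order, is a special case.

**Logic.** Throughout, MSO allows quantification over vertex sets and edge sets, and counting modulo fixed integers. The property $\mathrm{tw}(G)\le k$ is MSO-definable (Courcelle & Engelfriet, 2012).

**Transformers.** Position $0$ holds a start token, and position $t$ holds the binary code of update $t$. An *average-hard causal head* at position $t$ averages the value vectors of those positions $i\le t$ that maximize the query–key inner product. Queries, keys and values are linear in the current vectors. A layer consists of several heads followed by a ReLU network with one hidden layer, both with residual connections.

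Numbers have $O(\log n)$ bits. Averages are rounded to $\lceil4\log_2(n+2)\rceil$ fractional bits. Let $z_i$ be $1/(i+1)$, rounded in the same way. The positional encoding of $i$ consists of its binary digits and the numbers $1,z_i,z_i^2$. The *width* is the maximum of the embedding dimension, the number of heads and the hidden-layer size.

Constants in $O(\cdot)$ may depend on $k$ and $\varphi$. "Polylogarithmic" means $O(\log^c n)$ for an absolute constant $c$.

## 4 Causal transformers track monadic second-order logic

### 4.1 Logarithmic depth suffices

**Definition 4.1 (Tracking).** A causal transformer *tracks* a property if the following holds for every stream of at most $n$ updates and every position $t\ge1$. A fixed output coordinate at position $t$ equals $1$ if $G_t$ has the property, and $0$ otherwise.

**Theorem 4.2.** *Fix $k\ge1$ and an MSO sentence $\varphi$. For every $n\ge2$, some causal transformer with $O(\log n)$ layers and polylogarithmic width tracks the property*
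$$\mathrm{tw}(G)\le k\quad\text{and}\quad G\models\varphi .$$
*It consists of one block of constantly many layers, repeated $O(\log n)$ times.*

### 4.2 Causal transformers repair contractions

We prove the theorem through an intermediate model. A *local circuit* is a threshold circuit of constant depth and polylogarithmic size.

A *lookup program* has processors $1,\dots,n$, each with polylogarithmic memory. Processor $t$ initially knows $t$ and update $t$. In one step, every processor applies a common local circuit to its memory. It then offers polylogarithmically many key–value entries and asks polylogarithmically many queries. Keys and values have $O(\log n)$ bits. A query by processor $t$ returns the number of entries with a given key offered in this step by processors $1,\dots,t$. If that number is one, it also returns the value.

**Theorem 4.3.** *For fixed $k$ and $\varphi$, there is a lookup program with $O(\log n)$ steps after which each processor $t$ knows whether $\mathrm{tw}(G_t)\le k$ and $G_t\models\varphi$.*

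*Proof sketch.* We partition the facts into clusters with small boundaries and merge clusters in rounds, keeping their logical types. For each $j$, a job starts after every $2^j$ updates and is hosted by the next $2^j$ positions. It reuses the merges of an older job at scale $2^{j+1}$, except those spoiled by the intervening updates. It therefore handles only $O(2^j\log n)$ clusters itself.

Running the scales one after another would cost $O(\log^2n)$ rounds, so we run them together. Each scale loses a constant factor in the number of clusters, which a constant number of further rounds recovers. Deadlines spaced a constant apart give $O(\log n)$ rounds in total.

If $G_t$ has small treewidth, the job at scale $2^j$ on which it relies sees a graph within $O(2^j)$ updates of $G_t$. That job contracts its graph to $O(2^j)$ clusters, whatever the treewidth of that graph. The next job has room to take over all of them. Appendix A gives the details. □

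A constant number of transformer layers simulates one step (Lemma A.2), so Theorem 4.2 follows.

### 4.3 The depth is conditionally optimal

The *one-versus-two-cycles conjecture*, in the form used by Sanford et al. (2024), concerns MPC protocols with polynomially many machines of memory $O(n^\delta)$, where $\delta<1$. It states that they need $\Omega(\log n)$ rounds to distinguish one $n$-cycle from two $n/2$-cycles. The following is their argument, applied to our model.

**Proposition 4.4.** *Under this conjecture, transformers of polylogarithmic width need $\Omega(\log n)$ layers to decide connectivity of graphs of treewidth two.*

*Proof.* Use one machine for each pair of positions. Trees of fan-out $n^{\delta/2}$ distribute the vectors in constantly many rounds. The same trees aggregate each head's maximum score, number of maximizers and sum of their values. Thus a layer costs $O(1)$ rounds. Both graphs in the conjecture have treewidth two. □

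## 5 Implications for graph reasoning and dynamic algorithms

Theorem 4.2 applies to connectivity, $p$-colorability, planarity, fixed minors, Hamiltonicity and perfect matchings whenever the current graph has treewidth at most $k$. Because it makes no promise about the stream, it also settles some properties on all graphs.

**Corollary 5.1.** *Fix a planar graph $H$. Within the bounds of Theorem 4.2, a causal transformer tracks whether an arbitrary graph contains $H$ as a minor.*

*Proof.* Graphs without an $H$-minor have bounded treewidth (Robertson & Seymour, 1986). Apply the theorem to the sentence "$H$ is not a minor" and negate the output. □

**Corollary 5.2.** *Fix $k$ and an MSO formula $\varphi(S)$ with one free set variable. Within the same bounds, whenever $\mathrm{tw}(G_t)\le k$, position $t$ can output in binary the largest or smallest $|S|$ with $G_t\models\varphi(S)$, or report that no such $S$ exists.*

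*Proof.* We use the dynamic program of Arnborg et al. (1991). Regard $S$ as a marking of facts. In the records of Section A.1, store for each type of marked cluster the best number of marked facts achieving it. Clusters are disjoint, so their markings are independent. A merge takes a maximum or minimum of constantly many sums. The rest of the proof is unchanged. □

Examples are maximum independent set, maximum matching and the distance between two colored vertices.

**Corollary 5.3.** *Fix $k$ and $\varphi$. Given $n$, a deterministic algorithm can process up to $n$ updates and report after each one whether $\mathrm{tw}(G_t)\le k$ and $G_t\models\varphi$, in polylogarithmic worst-case time per update.*

*Proof.* For each step of the lookup program, keep a balanced search tree mapping each key offered so far to its count and latest value. When update $t$ arrives, run all steps of processor $t$. Its local computations are explicit and take time polynomial in its memory size. □

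This is slower than the amortized bound of Korhonen (2025), but it holds for every individual update.

## 6 Discussion & Conclusion

Courcelle's theorem can be realized in one causal forward pass of logarithmic depth, simultaneously for all versions of a changing graph. The cached keys and values act as a persistent data structure, to which each position adds a polylogarithmic amount.

**Limitations.** The weights depend on $n$, and the model uses average-hard attention and logarithmic precision. Our width is larger than the $O(\log n)$ of Anonymous (2027). The constants are very large and include the number of types of $\varphi$. Optimality of the depth is conditional, and we make no claim about learning the weights.

**Future work.** We do not know whether constantly many heads suffice at logarithmic depth. It would also be interesting to determine which individual MSO properties can be tracked in smaller depth.

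## References

U. Acar, G. Blelloch, R. Harper, J. Vittes, S. Woo. Dynamizing static algorithms, with applications to dynamic trees and history independence. *SODA*, 2004.

Anonymous. On graph transformer expressivity: A monadic second-order logic perspective. Submitted to *ICLR*, 2027.

S. Arnborg, J. Lagergren, D. Seese. Easy problems for tree-decomposable graphs. *J. Algorithms*, 1991.

J. Bentley, J. Saxe. Decomposable searching problems I. *J. Algorithms*, 1980.

H. Bodlaender, T. Hagerup. Parallel algorithms with optimal speedup for bounded treewidth. *SIAM J. Comput.*, 1998.

L. Chen, B. Peng, H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.

B. Courcelle. The monadic second-order logic of graphs I. *Inf. Comput.*, 1990.

B. Courcelle, J. Engelfriet. *Graph Structure and Monadic Second-Order Logic*. Cambridge University Press, 2012.

M. Elberfeld, A. Jakoby, T. Tantau. Logspace versions of the theorems of Bodlaender and Courcelle. *FOCS*, 2010.

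W. Hesse, E. Allender, D. Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. *JCSS*, 2002.

T. Korhonen. Dynamic treewidth in logarithmic time. *FOCS*, 2025.

T. Korhonen, K. Majewski, W. Nadara, M. Pilipczuk, M. Sokołowski. Dynamic treewidth. *FOCS*, 2023.

B. Liu, J. Ash, S. Goel, A. Krishnamurthy, C. Zhang. Transformers learn shortcuts to automata. *ICLR*, 2023.

M. Luby. A simple parallel algorithm for the maximal independent set problem. *SIAM J. Comput.*, 1986.

W. Merrill, A. Sabharwal. Exact expressive power of transformers with padding. *NeurIPS*, 2025.

M. Overmars, J. van Leeuwen. Worst-case optimal insertion and deletion methods for decomposable searching problems. *Inf. Process. Lett.*, 1981.

N. Robertson, P. Seymour. Graph minors V: Excluding a planar graph. *JCTB*, 1986.

N. Robertson, P. Seymour. Graph minors XIII: The disjoint paths problem. *JCTB*, 1995.

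C. Sanford, D. Hsu, M. Telgarsky. Transformers, parallel computation, and logarithmic depth. *ICML*, 2024.

G. Weiss, Y. Goldberg, E. Yahav. Thinking like transformers. *ICML*, 2021.

## A Appendix

By causality, we may assume that the stream has exactly $n$ updates. Local circuits can compare, multiply and divide $O(\log n)$-bit integers, and add polylogarithmically many of them (Hesse et al., 2002).

### A.1 Notation and preliminaries

Let $E$ be a set of facts. The *degree* of a vertex is the number of facts containing it. For $X\subseteq E$, let $V(X)$ be the set of vertices occurring in $X$, and put
$$\partial_E X=V(X)\cap V(E\setminus X),\qquad \lambda(X)=|\partial_E X|.$$
We drop the subscript when it is clear. For a family of disjoint sets, these symbols refer to its union. The function $\lambda$ is symmetric and submodular, so
$$\lambda(A\cup X)+\lambda(A\cap X)\le\lambda(A)+\lambda(X),\tag{1}$$
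$$\lambda(B\setminus X)+\lambda(X\setminus B)\le\lambda(B)+\lambda(X).\tag{2}$$

A *split* of $X$ is a partition $X=A\sqcup B$ with $\lambda(A),\lambda(B)<\lambda(X)$. A set is *well-linked* if it has no split. Put
$$\kappa=4(k+1),\qquad \beta=4\kappa .$$
A *cluster* is a nonempty well-linked set with $\lambda\le\beta$. Every singleton is a cluster.

**Types.** Let $\psi$ be the sentence "$\mathrm{tw}\le k$ and $\varphi$". View sets of facts as labeled hypergraphs with an ordered list of boundary vertices. Two such hypergraphs, with lists of equal length, have the same *type* if gluing any third one to them along the lists gives the same truth value of $\psi$. The recognizability theorem of Courcelle (1990) says that there are finitely many types for each boundary length.

The *record* of a cluster $X$ has $O(\log n)$ bits and contains:

- its *name*, the least fact of $X$ in a fixed lexicographic order;
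- its boundary, in increasing order;
- for each boundary vertex, the number of facts of $X$ containing it;
- its type.

**Lemma A.1.** *Given the records of constantly many disjoint clusters and the degrees of their boundary vertices, a local circuit computes the boundary of their union. If the union is a cluster, the circuit also computes its record.*

*Proof.* Only boundary vertices of the parts can lie on the boundary of the union. Such a vertex does so exactly when the sum of its counts is less than its degree.

The union is obtained by identifying boundary vertices of the parts and retaining some as the new boundary. Comparisons determine which of finitely many patterns occurs. For a fixed pattern, replacing one part by another of the same type preserves the resulting type, because the other parts can be absorbed into the glued hypergraph. A finite table therefore gives the type. □

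### A.2 Transformers simulate lookup programs

**Lemma A.2.** *A block of constantly many causal layers of polylogarithmic width simulates one step of a lookup program.*

*Proof.* Store memory bits in separate coordinates. For an integer $y$,
$$\mathbf 1[y\ge1]=\mathrm{ReLU}(y)-\mathrm{ReLU}(y-1).$$
Hence one layer evaluates one level of a threshold circuit. A layer can also clear coordinates by subtracting them through the residual connection. An integer and its square are linear in its bits and their pairwise conjunctions.

Use one head for each pair of a query slot and an entry slot. Unused entry slots carry a reserved key that is never queried. Encode query $y$ as $(2y,-1,-y^2)$ and key $x$ as $(x,x^2,1)$, giving score $-(x-y)^2$. Position $0$ has key vector zero. The maximizers are therefore position $0$ and the $N\le t$ matching positions.

The value vector consists of an indicator of position $0$, followed by the value bits, which are zero at position $0$. The first output coordinate is $z_N$, as in the counting device of Weiss et al. (2021). If $N=1$, the other coordinates are exactly half the requested bits.

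A head in the next layer uses query $(2z_N,-1)$ and keys $(z_i,z_i^2)$. The $z_i$ are distinct, so the unique maximizer is $i=N$. This position is visible, and it supplies the binary digits of $N$.

For a retrieved coordinate $v\in[0,1]$, the expression $\mathrm{ReLU}(2v+2\cdot\mathbf 1[N=1]-2)$ is the requested bit if $N=1$ and zero otherwise. A local circuit adds the counts over all entry slots and selects the value. Finally, clear the temporary coordinates. □

### A.3 Well-linked sets

The next lemma collects known properties (see Korhonen, 2025). We prove the forms we need.

**Lemma A.3.** *Let $\mathcal A$ be a family of disjoint nonempty well-linked subsets of $E$.*

1. *If its union has a split, then it has a split that divides no member of $\mathcal A$.*
2. *If $\lambda(\mathcal A)\le\beta$ and $|\mathcal A|>2^\beta$, then some subfamily with at least two members has a cluster as its union.*

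*Suppose also that $E$ has treewidth at most $k$.*

3. *Every well-linked $X\subseteq E$ has $\lambda(X)\le\kappa$.*
4. *If $\mathcal A$ partitions $E$, there is a rooted binary tree with leaf set $\mathcal A$ such that the leaves below any node have $\lambda\le2\kappa$.*

*Proof.* (1) Let $(A,B)$ be a split that divides $X\in\mathcal A$. Since $X$ is well-linked, we may assume $\lambda(A\cap X)\ge\lambda(X)$. Inequality (1) gives $\lambda(A\cup X)\le\lambda(A)$. Since $X\setminus B=A\cap X$, inequality (2) gives $\lambda(B\setminus X)\le\lambda(B)$. Thus $(A\cup X,B\setminus X)$ is a split dividing fewer members. Repeat.

(2) Split recursively using part 1. Each split lowers $\lambda$, so the process ends with at most $2^\beta$ subfamilies whose unions are clusters. One of them has at least two members.

(3) Attach each fact as a leaf to a bag containing its vertices, and make the tree decomposition rooted and binary. After pruning, we obtain a binary tree on the facts in which the set $A$ below each node has $\lambda(A)\le k+1$. Write $A^\circ=V(A)\setminus\partial A$.

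Let $S=\partial X$, and assume $|S|>k+1$. Choose a lowest node $A$ with $|S\cap A^\circ|>k+1$. It exists because the root qualifies. It is not a leaf, because a fact has at most two vertices. Let $A_1,A_2$ be its children. Then
$$\partial(X\setminus A)\subseteq(S\setminus A^\circ)\cup\partial A,$$
$$\partial(X\cap A)\subseteq(S\cap A_1^\circ)\cup(S\cap A_2^\circ)\cup\partial A_1\cup\partial A_2 .$$
The first set has fewer than $|S|$ elements, and the second has at most $4(k+1)$. Since $X$ has no split, $|S|\le\kappa$.

(4) Build the tree from the root, where $\lambda=0$. Consider a subfamily with at least two members and $\lambda\le2\kappa$. If $\lambda>\kappa$, parts 3 and 1 split it into two subfamilies with smaller boundaries. Otherwise, separate any one member. That member has $\lambda\le\kappa$, and the remainder has $\lambda\le2\kappa$. □

By part 1 and Lemma A.1, a local circuit can test whether a union of constantly many clusters is a cluster.

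**Lemma A.4.** *Let $\tau\le t$, and let $X$ be a cluster of $E_\tau$ containing no fact touched by updates $\tau+1,\dots,t$. Then $X$ is a cluster of $E_t$ with the same record.*

*Proof.* Clearly $X\subseteq E_t$. Let $Y\subseteq X$ and $u\in V(Y)$. If these updates mention $u$, then its vertex fact lies in both $E_\tau\setminus X$ and $E_t\setminus X$. So $u$ is on the boundary of $Y$ at both times. Otherwise, the facts containing $u$ are the same at both times. Thus every subset of $X$ keeps its boundary. □

### A.4 One round of contraction

Suppose $E_\tau$ is partitioned into clusters, each either *free* or *frozen*. The following procedure merges only free clusters. Put
$$q=2^\beta+1,\qquad Q=2^q,\qquad M=2^{\beta+1}qQ .$$

**Blocks.** A vertex is *small* if it lies on the boundary of at most $M$ free clusters. Two free clusters are *adjacent* if they share a small vertex. This adjacency graph has degree at most $\beta M$. A *block* is a connected family of at most $M$ free clusters with $\lambda\le\beta$. Each cluster belongs to constantly many blocks.

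**Candidates.** List every block with at least $q$ members as a *candidate*. In addition, for each vertex set $S$, divide the blocks with boundary exactly $S$ into lists of $Q$ blocks, discarding the remainder. The union of the families in each list is another candidate.

Since $Q$ distinct blocks involve at least $q$ clusters, every candidate has between $q$ and $QM$ members. It also has $\lambda\le\beta$. Two candidates *conflict* if they share a cluster. Each block contributes to at most two candidates, so some constant $\Delta\ge\beta$ bounds the number of conflicts of a candidate.

**Selection.** Number the candidates by distinct integers below $2^\ell$, where $\ell=O(\log n)$. A *seed* is a triple $(\pi,\alpha,\alpha')$. Here $\pi$ is one of the first $2\ell\Delta$ primes that are at least $2\Delta$, and $\alpha,\alpha'\in\mathbb Z_\pi$. There are polylogarithmically many seeds.

A seed *marks* candidate $x$ if $(\alpha x+\alpha')\bmod\pi<\lfloor\pi/(2\Delta)\rfloor$. A marked candidate *wins* if it conflicts with no marked candidate. Choose the first seed with the most winners.

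**Merging.** Winners are disjoint. In each winner, merge the first subfamily with at least two members whose union is a cluster. Lemma A.3(2) guarantees that there is one.

**Lemma A.5.** *Let $\gamma=1/(32M\Delta)$. Suppose there are $p$ free and $f$ frozen clusters. Let $t\ge\tau$ satisfy $\mathrm{tw}(G_t)\le k$, and suppose at most $s$ clusters contain a fact touched by updates $\tau+1,\dots,t$. Then the procedure reduces the number of free clusters by at least*
$$\gamma p-(f+s+1).$$

The procedure does not know $t$, and $G_\tau$ may have large treewidth.

*Proof.* **Step 1: many pieces have small boundary.** Let $\mathcal C$ consist of the free clusters containing no such touched fact. By Lemma A.4, they are clusters of $E_t$. Add singletons to obtain a partition of $E_t$, and take the tree of Lemma A.3(4).

While possible, choose a deepest node $z$ with at least $M/2$ unassigned members of $\mathcal C$ below it. Assign these members to a *piece* $\mathcal Y_z$. Each piece has fewer than $M$ members, and fewer than $M/2$ members remain at the end. The number of pieces therefore satisfies
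$$g\ge (p-s)/M-1/2 .$$

The chosen nodes form a forest under the ancestor relation, and at least $g/2$ of them have at most one child in this forest. Let $z$ be such a node. A vertex shared by $\mathcal Y_z$ and $\mathcal C\setminus\mathcal Y_z$ lies on the boundary, in $E_t$, of the leaves below $z$ or of the leaves below its child in the forest. There are at most $4\kappa=\beta$ such vertices.

Any other vertex of $\partial_{E_\tau}\mathcal Y_z$ occurs in no other piece. It also lies on the boundary of one of the at most $f+s$ clusters outside $\mathcal C$. At most $\beta(f+s)$ pieces have such a vertex. Call a piece *good* if its boundary in $E_\tau$ has size at most $\beta$. The number of good pieces is at least
$$g/2-\beta(f+s)\ \ge\ p/(2M)-(\beta+1)(f+s+1).\tag{3}$$

**Step 2: there are at least as many candidates.** From now on, boundaries refer to $E_\tau$. In a good piece $\mathcal Y$, link two clusters if they share a vertex outside $\partial\mathcal Y$. Such a vertex occurs only in $\mathcal Y$, so it is small. Each resulting component has its boundary inside $\partial\mathcal Y$ and is therefore a block.

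If some component has at least $q$ members, it is a candidate. Otherwise there are at least $M/(2q)=2^\beta Q$ components, and $Q$ of them have the same boundary. Pieces are disjoint. So if $m$ pieces yield the same boundary in this way, at least $mQ$ distinct blocks have that boundary, giving at least $m$ candidates. Thus (3) also bounds the number of candidates from below.

**Step 3: a constant fraction wins.** Choose $\pi$ uniformly, then $\alpha$ and $\alpha'$ uniformly. Fix a candidate. At most $\ell\Delta$ primes divide a difference between its number and that of a conflicting candidate. With probability at least $1/2$, the prime $\pi$ divides none of these differences.

For such a $\pi$, the candidate's mark is pairwise independent of each conflicting mark. Every mark has the same probability $\theta\in[1/(4\Delta),1/(2\Delta)]$. The candidate wins with probability at least $\theta-\Delta\theta^2\ge1/(8\Delta)$.

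The best seed therefore makes at least a $1/(16\Delta)$ fraction of the candidates win. Each winner removes at least one cluster. Divide (3) by $16\Delta\ge\beta+1$. □

### A.5 Contracting all versions of the graph together

**Jobs.** A *job* is a pair $J=(j,a)$ with $j\ge0$ and $a\ge1$ whose *host interval* $\{a2^j,\dots,(a+1)2^j-1\}$ lies in $[n]$. Its *level* is $j$ and its *time* is $\tau=a2^j$.

If $a\ge4$, its *parent* is $(j+1,\lfloor a/2\rfloor-1)$. The parent's host interval ends before that of $J$ begins. The *batch* of $J$ consists of the updates after its parent's time, up to and including $\tau$. If $a\le3$, there is no parent, and the batch consists of all updates up to $\tau$.

In both cases the batch has at most $3\cdot2^j$ updates and touches at most $9\cdot2^j$ facts. The batches of a job and its ancestors partition the first $\tau$ updates. The $i$th ancestor is $(j+i,\lfloor(a+2)/2^i\rfloor-2)$, so a local circuit can list all ancestors.

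**Deadlines.** Put $\rho=1-\gamma/2$ and $K=72/\gamma$. Fix an integer $L\ge1$ with $\rho^L\le\gamma/32$, and let
$$R_j=L\,(\lfloor\log_2n\rfloor-j).$$

**Rounds.** A job $J$ of level $j$ defines partitions $\mathcal P^0,\dots,\mathcal P^{R_j}$ of $E_\tau$ into clusters. Round $r<R_j$ divides $\mathcal P^r$ into *groups* and replaces each group by its union. An unmerged cluster forms a group by itself. By convention, all groups in round $R_j$ are singletons.

A cluster of the parent is *dirty* for $J$ if it contains a fact touched by the batch of $J$, and *clean* otherwise. The partition $\mathcal P^0$ consists of singletons. Those touched by the batch are free, and the others are frozen. Round $r$ follows three rules, of which the last two apply only if $J$ has a parent.

1. Apply Section A.4 to the free clusters. The resulting clusters are free.
2. If $r<R_{j+1}$, copy each round-$r$ group of the parent whose members are all clean. Its union is frozen. The clean members of the parent's other groups stay unmerged and become free.
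3. If $r=R_{j+1}$, all frozen clusters stay unmerged and become free.

By induction on $r$, for $r\le R_{j+1}$ the frozen clusters are exactly the clean clusters of the parent's $r$th partition. Lemma A.4 shows that they are clusters of $E_\tau$ with unchanged records. For $r>R_{j+1}$ no cluster is frozen. A job without a parent never has frozen clusters. In particular, every final partition consists of free clusters.

A job of level $j$ *fails* if its final partition has more than $K2^j$ clusters. All its descendants then stop before round $R_j$.

**Lemma A.6.** *On every stream, a job of level $j$ has at most $9\cdot2^j$ dirty parent clusters and $O(2^j\log n)$ free clusters in each round it executes.*

*Proof.* Dirty clusters are disjoint, and each contains a touched fact. Initially at most $9\cdot2^j$ clusters are free. Groups have at most $QM$ members, so rule 2 frees at most $9QM\cdot2^j$ clusters per round. Rule 3 is executed only if the parent has not failed, and then frees at most $K2^{j+1}$ clusters. There are $O(\log n)$ rounds. □

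**Lemma A.7.** *If $\mathrm{tw}(G_t)\le k$, then neither $(0,t)$ nor any of its ancestors fails.*

*Proof.* Put $b_j(r)=K2^j\rho^{\,r-R_j}$. We show that the level-$j$ job in this chain satisfies
$$|\mathcal P^r|\le b_j(r)\qquad\text{for all } r\le R_j .$$
Taking $r=R_j$ then shows that it does not fail. We use induction from the oldest ancestor down to $(0,t)$, so we may assume that the job is never stopped.

Let $p_r$ and $f_r$ count its free and frozen clusters. Either $f_r=0$, or the bound for the parent applies. In both cases,
$$f_r\le b_{j+1}(r)=2\rho^Lb_j(r)\le\tfrac{\gamma}{16}\,b_j(r).$$

The job's time satisfies $t-\tau\le3(2^j-1)$. Hence Lemma A.5 applies with
$$s+1\le9\cdot2^j=\tfrac\gamma8K2^j\le\tfrac\gamma8\,b_j(r).$$

We claim that $p_r\le b_j(r)/2$. This holds for $r=0$, since $p_0\le9\cdot2^j$. Rules 2 and 3 free at most $f_r$ clusters in round $r$. Therefore
$$p_{r+1}\le(1-\gamma)p_r+2f_r+s+1\le\Big(\frac{1-\gamma}2+\frac\gamma8+\frac\gamma8\Big)b_j(r)=\frac{b_j(r+1)}2 .$$
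Finally, $|\mathcal P^r|=p_r+f_r\le b_j(r)$. □

A job does not store its frozen clusters. The next lemma recovers their groups without passing information through the ancestors one at a time.

**Lemma A.8.** *Let $J_0$ execute round $r$, let $J_1,J_2,\dots$ be its ancestors in order, and let $X$ belong to its $r$th partition. Everything below refers to round $r$. Let $i$ be least such that $J_i$ has a free cluster with the name of $X$, and let $\mathcal G$ be that cluster's group in $J_i$.*

*If, for some $m<i$, a member of $\mathcal G$ has the name of a cluster dirty for $J_m$, then the group of $X$ in $J_0$ is $\{X\}$. Otherwise it is $\mathcal G$.*

*Proof.* Follow $X$ up the chain while it is frozen. It belongs to each partition encountered and is eventually free. Names are distinct within a partition, so this happens exactly at $J_i$.

Now descend from $J_i$. As long as $\mathcal G$ is a group of $J_{m+1}$, a member is dirty for $J_m$ exactly when its name is that of a dirty cluster. Thus $\mathcal G$ is copied until the first job at which such a name occurs. There the group of $X$ becomes $\{X\}$, and it remains so in all lower jobs. If $r$ is the deadline of $J_i$, then $\mathcal G=\{X\}$ by convention, which agrees with rule 3. □

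### A.6 Lookup programs execute the jobs

**Table programs.** A *table* is a list of $O(\log n)$-bit rows, each with a designated key. A *table program* has $T=O(\log n)$ stages, executed by all jobs in lockstep.

In each stage, a job of level $j$ creates one table using $2^jw$ numbered workers, where $w$ is polylogarithmic. A worker knows its job, stage and number, and computes with local circuits. It asks at most $w$ questions, in constantly many adaptive waves, and emits at most $w$ rows.

A question may request an update no later than the job's time. It may also concern a table created at an earlier stage by the job or an ancestor. It then requests the number of rows or the $i$th row, either overall or among rows with a given key. Rows are returned with their rank among rows of the same key, so duplicates can be removed by keeping rank one.

**Lemma A.9.** *A lookup program executes a table program in $O(T)$ steps.*

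*Proof.* If $2^j\ge T$, choose $T$ consecutive windows of $\lfloor2^j/T\rfloor$ positions in the host interval. Spread the workers of stage $\sigma$ evenly over window $\sigma$. If $2^j<T$, put all workers at the first host position.

Each position belongs to at most one job per level. It therefore hosts polylogarithmically many workers and can retain all their rows. Every update or row that a worker may request lies at its own position or an earlier one.

For each row with key $x$ created by job $J$ in stage $\sigma$, its position offers entries under the keys $(J,\sigma)$ and $(J,\sigma,x)$. It queries these keys, subtracts its own contribution and adds the row's local rank. This gives the row's overall index $i$ and its rank $i'$ among rows with key $x$.

From then on, the position also offers the row, with these ranks, under the unique keys $(J,\sigma,i)$ and $(J,\sigma,x,i')$. Tags distinguish the four key formats. Updates are offered under their positions. Every question is now one lookup. □

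**Proof of Theorem 4.3.** We first compute the *effect*, in $\{-1,0,1\}$, of each update on each fact it touches. A count gives the update's rank among the updates touching that fact. Each update offers itself under the fact and this rank, then fetches its predecessor. The predecessor, or its absence, determines whether the fact was already present. This takes constantly many steps. The rest is a table program.

*Initialization.* Each job tabulates the effects in its batch, keyed by fact and sign. It tabulates them again by sign and by each vertex of the fact. Summing counts over the job and its ancestors tells a worker whether a fact is present at the job's time, and gives the degree of any vertex. Omitting the job's own batch gives the same information at the parent's time.

For each round $r$, the job maintains three tables keyed by cluster names:

- $\mathrm{Free}_r$ holds the records of its free clusters.
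- $\mathrm{Dirty}_r$ holds the names of its parent's dirty clusters, up to the parent's deadline.
- $\mathrm{Group}_r$ holds, for each free cluster, the records of its group's members and of their union.

The tables $\mathrm{Free}_0$ and $\mathrm{Dirty}_0$ come from the touched facts present at the job's time and the parent's time, respectively. Each round takes constantly many stages, as follows.

*Stopping.* The job reads the sizes of the final free tables of all ancestors whose deadlines have been reached. If one of them has failed, it emits no further rows.

*Rule 1.* A table of free clusters keyed by boundary vertex identifies small vertices and adjacent clusters. In constantly many waves, a worker collects the radius-$M$ neighborhood of its cluster. It emits the blocks in which that cluster has the least name, keyed by boundary. Ranks within a key determine the lists of $Q$ blocks, and hence the candidates.

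A table of candidates keyed by member gives all conflicts. Each candidate emits the seeds under which it wins, and counts by seed identify the best one. Lemmas A.1 and A.3(1) then determine the groups and their records. This produces $\mathrm{Group}_r$. At its own deadline, the job lists singleton groups.

*Rule 2.* For each name in $\mathrm{Dirty}_r$, a worker applies Lemma A.8 with $J_0$ equal to the parent. This needs $O(\log n)$ questions, in constantly many waves, about round-$r$ tables only. It returns the parent's group containing that dirty cluster.

The names of the unions of these groups form $\mathrm{Dirty}_{r+1}$. The members whose names are absent from $\mathrm{Dirty}_r$ are exactly the clusters to be freed. Their records remain valid by Lemma A.4.

*Rule 3.* At the parent's deadline, its free table lists its whole partition. The job copies the rows whose names are absent from $\mathrm{Dirty}_r$.

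The unions from rule 1 and the newly freed clusters form $\mathrm{Free}_{r+1}$. Duplicates are removed from this table and from $\mathrm{Dirty}_{r+1}$. By Lemma A.6, all tables have at most $2^jw$ rows for a suitable polylogarithmic $w$. There are $O(R_0)=O(\log n)$ stages, so Lemma A.9 applies.

*Output.* Position $t$ hosts the job $(0,t)$. If this job or an ancestor has failed, the position outputs $0$. This is correct by Lemma A.7. Otherwise, it holds the records of at most $K$ clusters partitioning $E_t$. Their union has empty boundary and is therefore a cluster. Lemma A.1 gives its type, which determines whether $G_t\models\psi$. □

**Proof of Theorem 4.2.** Apply Lemma A.2 to the program of Theorem 4.3. With a step counter in memory, one local circuit serves all $O(\log n)$ steps. The same block of layers can therefore be repeated throughout. □
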